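# FAN: A Tight FPT Approximation Algorithm for Capacitated and Fair Euclidean $k$-Center

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $k$-center in Euclidean space of arbitrary dimension, with constraints on how many points of each type a cluster may receive. Capacities, prescribed cluster sizes and group fairness are constraints of this kind. Unconstrained $k$-center has a $(1+\epsilon)$-approximation in fixed-parameter tractable (FPT) time, and so do capacitated and fair $k$-median and $k$-means. For capacitated or fair $k$-center, no FPT ratio below $2$ was known, and an approximation scheme had not been excluded.

We show that the best FPT ratio is $\sqrt{3/2}\approx1.225$. We give a deterministic $(\sqrt{3/2}+\epsilon)$-approximation that violates no constraint and is FPT in $k$, $1/\epsilon$ and the number of types. Every smaller ratio is W[1]-hard, already for clusters of equal size and for $1:1$ fairness with two groups. If the number of types is not a parameter, the threshold for capacities per type is $\sqrt2$. The algorithm builds on the joiners and signatures of Harb and Lam (NeurIPS 2020).

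## 1 Introduction and Prior Work

The Euclidean $k$-center problem asks for $k$ balls of the smallest common radius that cover $N$ points in $\mathbb R^d$. Bădoiu, Har-Peled and Indyk [4] gave a $(1+\epsilon)$-approximation in time $g(k,\epsilon)\cdot Nd$ (see also [3]). Their method looks for a point far from all current centers. It stalls once clusters have capacities or must be fair [8, 11], because every point may be close to a center while no valid assignment exists.

This obstacle has been overcome for objectives that sum distances. Cohen-Addad and Li [12] gave FPT approximation schemes for capacitated Euclidean $k$-median and $k$-means. Bandyapadhyay, Fomin and Simonov [5] did the same under fairness. Abbasi et al. [1] asked whether their general approximation scheme, which includes Euclidean $k$-center, extends to such constraints. Bhore, Gadekar and Inamdar [9] answered positively for sums of powers of distances. They excluded $k$-center because of a lower bound for graphs of bounded highway dimension [15]. That lower bound does not cover Euclidean space.

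Much less is known for constrained Euclidean $k$-center. Ding [13] studied balanced clustering in high dimension and obtained $1+\epsilon$ for $k$-median and $k$-means, but $4$ for $k$-center. Goyal and Jaiswal [18] gave FPT ratios $2$ for constrained $k$-center and $3$ for constrained $k$-supplier, both optimal in general metrics. Kar, Roy and Sahu [22] recently obtained $1+\epsilon$ for fair Euclidean $k$-center, in fixed dimension and with relaxed fairness. With exact constraints and unbounded dimension, we know of no earlier FPT ratio below $2$ and no lower bound above $1$.

Our starting point is an idea of Harb and Lam [19]. They draw the Venn diagram of $k$ balls and observe that points with the same region (*joiner*) and the same group memberships (*signature*) are interchangeable. The assignment problem then becomes a small program over frequencies. Ding [13] had used the same partition, without signatures, for balanced clustering. Both papers apply it after the centers have been chosen.

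In this paper we use interchangeability to find the centers. We identify an optimal center only by how many points it takes from each cell of a Venn diagram, and we estimate these numbers within a factor $2/3$. If few nearly orthogonal candidates meet the estimates, one of them tells us something about the optimal center. If many do, we place one center between two of them. It collects the points of both, which more than repays the estimation error. The price is a factor $\sqrt{3/2}$, and we prove that this price is necessary.

Several other ingredients have precedents. Exchanging points between a dense ball and optimal clusters is used for capacitated sum of radii [6, 17]. Growing a subspace by far points follows Har-Peled and Varadarajan [20], and our averaging procedure is a variant of that of Bădoiu and Clarkson [3]. Integer programming for exact fair assignment appears in [5]. Our lower bounds embed edges as points, as in [2], and use the standard vertex and edge encoding of a clique [16].

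## 2 Preliminaries

Let $C$ be a multiset of $N$ points in $\mathbb Q^d$. Each point has a signature $\mathrm{Sig}(x)\in I$, and $\Gamma=|I|$. With $l$ possibly overlapping groups, the signature of a point is the set of its groups, so $\Gamma\le2^l$. We write $B(v,\lambda)$ for a closed ball and $[k]$ for $\{1,\dots,k\}$.

**Problem 1.** The *Euclidean $k$-center* problem asks for centers $s_1,\dots,s_k\in\mathbb R^d$ and a map $\phi:C\to[k]$ minimizing the cost $\max_{x\in C}\|x-s_{\phi(x)}\|$.

The *frequencies* of $\phi$ are the numbers $n_{c,j}=|\{x:\mathrm{Sig}(x)=c,\ \phi(x)=j\}|$.

**Problem 2.** The *frequency-constrained* problem is Problem 1 with the requirement that the frequencies satisfy a given system of rational linear inequalities.

We assume that some $\phi$ satisfies the system, and we write $\lambda^*$ for the optimal cost. Problem 2 includes uniform capacities [7], separate lower and upper bounds for each cluster, and the fairness constraints of [8, 19]. Size constraints need only $\Gamma=1$.

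Our main lower bound concerns two special cases.

**Problem 3.** In *equal-size $k$-center*, $N=kU$ and every cluster has capacity $U$. In *$1:1$ fair $k$-center*, every point is red or blue, and every cluster must contain equally many points of each color.

Theorem 1 gives a $(\sqrt{3/2}+\epsilon)$-approximation for Problem 2. Theorem 2 shows that the constant is optimal for both parts of Problem 3. Theorem 3 shows that the dependence of the running time on $\Gamma$ cannot be made polynomial.

## 3 Definitions and Algorithm

Algorithm 1 guesses the optimal radius and then grows a subspace $V$ of bounded dimension. For each $V$, it guesses $k$ balls centered in $V$ and rough frequencies for their Venn diagram. It then either proposes centers or enlarges $V$. We begin with the notions from [19], allowing unequal radii.

**Definition 1.** For balls $B_1,\dots,B_k$ and a possibly empty $A\subseteq[k]$, the *joiner* $J_A$ consists of the points that lie in $B_j$ exactly when $j\in A$. The *cells* are the sets
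$$L(c,A)=\{x\in C\cap J_A:\mathrm{Sig}(x)=c\}.$$
The cell $L(c,A)$ is *inner* for $j$ if $j\in A$, and *outer* for $j$ otherwise.

The $2^k\Gamma$ cells partition $C$.

**Lemma 1.** For given rational centers, a cheapest valid assignment can be found in time $2^{2^k\mathrm{poly}(k,\Gamma)}$ times a polynomial in the input size.

*Proof.* Try each of the $Nk$ point-to-center distances as the radius, and form the cells of the resulting balls. Use an integer variable $x_{c,A,j}\ge0$ for each $c$, $A$ and $j\in A$. Require $\sum_{j\in A}x_{c,A,j}=|L(c,A)|$, and impose the given inequalities on $n_{c,j}=\sum_{A\ni j}x_{c,A,j}$. This integer version of the frequency-distributor program of [19] is feasible exactly when a valid assignment of that radius exists. It has $p\le k2^k\Gamma$ variables, and an integer program with $p$ variables can be solved in time $p^{O(p)}$ times a polynomial [21]. ∎

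Fix $b=15/16$ and $\gamma=1/\lceil\max\{1000,8/\epsilon\}\rceil$. Suppose $\lambda^*>0$. We guess $\lambda\in[\lambda^*,(1+\gamma)\lambda^*]$ and scale the input by $1/\lambda$. Appendix D covers this guess and the case $\lambda^*=0$. For the analysis, fix optimal clusters $P_1,\dots,P_k$ with $P_j\subseteq B(o_j,1)$. If $P_j$ is empty, let $o_j$ be any input point.

Let $G\subseteq C$ be a maximal set with pairwise distances greater than $2$. Start with the linear span of $G$. While some input point is at distance more than $1+\gamma$ from the current subspace, add that point to the span. Call the result $V_0$. The next two lemmas are proved in Appendix A.

**Lemma 2.** We have $|G|\le k$ and $\dim V_0\le k+9k/\gamma^2$, and each $o_j$ is within distance $3$ of $G$.

**Definition 2.** A *candidate* is a point obtained by starting at an input point and applying at most $108$ steps $y\leftarrow(31y+x)/32$, each with some $x\in C$. The set of candidates is $Y$.

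Thus $|Y|=N^{O(1)}$. For a subspace $V\supseteq V_0$, write $x^\perp$ for the component of $x$ orthogonal to $V$. By convexity,
$$\|x^\perp\|\le1+\gamma\qquad\text{for all }x\in C\cup Y.\tag{1}$$

**Lemma 3.** There are candidates $y_1,\dots,y_k$ with the following property. For every subspace $V\supseteq V_0$ and every $j$, there is $v_j^*\in V$ within distance $4$ of $G$ such that each $x\in P_j$ satisfies $\|x-v_j^*\|\le2$ and
$$\|x-v_j^*\|^2-2b\langle x,y_j^\perp\rangle+b\|y_j^\perp\|^2\le2-b+\gamma.\tag{2}$$

The points $y_j$ do not depend on $V$, so we can measure progress by $\sum_j\|y_j^\perp\|^2$.

Let $\mathcal N(V)\subseteq V$ be a finite set that comes within $\gamma$ of every point of $V$ at distance at most $4$ from $G$.

**Definition 3.** A *guess* on $V$ has two parts.

1. For each $j$, it specifies $v_j\in\mathcal N(V)$ and $\omega_j\in\{0,\gamma,2\gamma,\dots,1\}$. These determine
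$$\tau_j=2-b-b\omega_j^2+6\gamma,\qquad B_j=B\big(v_j,\sqrt{\tau_j+2\gamma}\big).$$
2. For each $j$ and each cell $L$ of $B_1,\dots,B_k$ that is outer for $j$, it specifies a number $m_{L,j}\le N$. This number is $0$ or $\lceil(3/2)^t\rceil$ for an integer $t\ge0$.

The index $j$ is *active* if some $m_{L,j}$ is positive. The guess is *correct* if, for all $j$ and all $L$ outer for $j$,
$$\|v_j-v_j^*\|\le\gamma,\qquad \omega_j\le\|y_j^\perp\|\le\omega_j+\gamma,\qquad \tfrac23|P_j\cap L|\le m_{L,j}\le|P_j\cap L|.$$

Every $V\supseteq V_0$ has a correct guess. For the last condition, when $P_j\cap L$ is nonempty, take the largest $t$ with $(3/2)^t\le|P_j\cap L|$.

**Definition 4.** For $h\perp V$, let
$$R_j(h)=\{x\in C:\|x-v_j\|^2-2b\langle x,h\rangle\le\tau_j\}.$$
An *option* for an active $j$ is a vector $h=y^\perp$, with $y\in Y$, such that $\|h\|\le\omega_j+\gamma$ and $|R_j(h)\cap L|\ge m_{L,j}$ for every cell $L$ outer for $j$.

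The *fan* $F_j$ is built by scanning the options and keeping $h$ if $|\langle h,h'\rangle|\le\gamma^2/4$ for every $h'$ already kept. The scan stops early, and the fan is *full*, if its size reaches
$$T=64k^22^k\Gamma/\gamma^2+2.$$

Comparing the definitions of $R_j(h)$ and $B_j$ gives
$$x\in R_j(h)\setminus B_j\quad\Longrightarrow\quad\langle x,h\rangle>\gamma.\tag{3}$$

The next two lemmas are proved in Appendix B. By (3), the first says that the members of a fan reach nearly disjoint sets outside $B_j$.

**Lemma 4.** For each $x\in C$, at most $4/\gamma^2$ members $h$ of a fan satisfy $|\langle x,h\rangle|>\gamma$.

Let $\theta_j=0$ if $\omega_j\le1/4$, and $\theta_j=\frac23-\frac1{6\omega_j}$ otherwise. Put $\rho=\sqrt{3/2+15\gamma}$.

**Lemma 5.** Let $h,h'$ be distinct members of $F_j$, and let $s_j=v_j+\theta_j(h+h')$. Then $B(s_j,\rho)$ contains

1. the whole ball $B_j$, and
2. every $x\in R_j(h)$ with $|\langle x,h'\rangle|\le\gamma$.

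For inactive $j$ we take $s_j=v_j$. Then $B(s_j,\rho)\supseteq B_j$ as well, since $\tau_j+2\gamma<3/2$.

**Algorithm 1: FAN**

```
for each radius guess λ:
    scale by 1/λ and compute G and V0
    if |G| ≤ k and dim V0 ≤ k + 9k/γ²:  SEARCH(V0, 0)
return the cheapest solution recorded, in the original scale

SEARCH(V, depth):
    for each guess on V:
        build the fan F_j of every active j
        if all these fans are full:
            for each choice of two distinct members from every fan:
                form s_1, ..., s_k and record the solution of Lemma 1
        else if depth < 64k/γ⁴:
            for each member h of a fan that is not full:
                SEARCH(V + span(h), depth + 1)
```

### 3.1 An example

Let $f_1,\dots,f_p,e_1,\dots,e_n$ be orthonormal, let $V=\mathrm{span}(f_1,\dots,f_p)$, and place points with various multiplicities at the locations $f_i+e_t$. A unit ball at $e_t$ takes some points from each of the unit balls at $f_1,\dots,f_p$. Choosing a few indices $t$ that relieve each of these balls by a required amount is a multidimensional knapsack problem.

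A ball of radius $\sqrt{3/2}$ at $(e_t+e_{t'})/2$ takes the points of both $t$ and $t'$. Two roughly right choices therefore replace one exactly right choice. Section 4.2 turns this example into the lower bound.

### 3.2 Randomized Exchange

Randomness is used only to prove that good pairs exist. The algorithm tries all pairs.

**Lemma 6.** Suppose that the guess is correct and that every active index has a full fan. Then some choice of pairs admits an assignment of cost at most $\rho$ with exactly the frequencies of $P_1,\dots,P_k$.

*Proof.* Give each active $j$ two *slots*. Fill them with a uniformly random ordered pair of distinct members of $F_j$, independently for different $j$. For each $h\in F_j$ and each cell $L$ outer for $j$, fix in advance a set $X_{L,j}(h)\subseteq R_j(h)\cap L$ of size $m_{L,j}$.

A slot of $j$ that holds $h$ *claims* the sets $X_{L,j}(h)$. Its claim on a point $x$ is *spoiled* if some other slot holds a vector $h'$ with $|\langle x,h'\rangle|>\gamma$.

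Condition on the vector in one slot. The vector in any other slot is then uniform over at least $T-1$ members of a fan. By Lemma 4, a given claim is spoiled with probability at most $8k/(\gamma^2(T-1))$. By Markov's inequality, more than a quarter of a given claimed set is spoiled with probability at most $32k/(\gamma^2(T-1))$. There are at most $2k\cdot2^k\Gamma$ claimed sets, and
$$\frac{64k^22^k\Gamma}{\gamma^2(T-1)}<1.$$
Hence we can fix the pairs so that every claimed set keeps at least $\frac34m_{L,j}\ge\frac12|P_j\cap L|$ unspoiled points.

By (3), if two slots claim the same point, both claims are spoiled. The unspoiled sets are therefore pairwise disjoint. So the two slots of $j$ supply at least $|P_j\cap L|$ points of each outer cell $L$, and these lie in $B(s_j,\rho)$ by Lemma 5(2). Assign exactly $|P_j\cap L|$ of them to $j$. For inactive $j$, correctness gives $P_j\cap L=\emptyset$ for every outer cell, so there is nothing to assign.

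Exactly $\sum_{j\in A}|P_j\cap L|$ points of a cell $L=L(c,A)$ remain. For every $j\in A$ we have $L\subseteq B_j\subseteq B(s_j,\rho)$, so these points are interchangeable. Give any $|P_j\cap L|$ of them to each $j\in A$. Every cluster now has its optimal number of points from every cell, and hence from every signature. ∎

## 4 Analysis

We prove the approximation ratio first and then the lower bounds. The running time is analyzed in Appendix D.

### 4.1 $(\sqrt{3/2}+\epsilon)$-Approximation

**Theorem 1.** Algorithm 1 is a deterministic $(\sqrt{3/2}+\epsilon)$-approximation for Problem 2, and it satisfies all constraints exactly. Its running time is $2^{2^k\mathrm{poly}(k,\Gamma,1/\epsilon)}$ times a polynomial in the input size whose degree is an absolute constant.

*Proof.* Every recorded solution is valid by Lemma 1. Consider the right radius guess, which passes the test by Lemma 2, and a correct guess on some $V\supseteq V_0$.

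For $x\in P_j$ we have $\|x-v_j^*\|\le2$, so $\|x-v_j\|^2\le\|x-v_j^*\|^2+5\gamma$. Together with (2) and $\omega_j\le\|y_j^\perp\|$, this gives $P_j\subseteq R_j(y_j^\perp)$. Thus $y_j^\perp$ is an option for every active $j$.

Suppose the fan of an active $j$ is not full. We claim that some $h\in F_j$ satisfies
$$|\langle h,y_j^\perp\rangle|>\gamma^2/4.$$
The scan examined $y_j^\perp$. If it was rejected, the claim is immediate. If it was kept, take $h=y_j^\perp$. Since $j$ is active, $P_j$ has a point outside $B_j$. Then (1) and (3) give $\|y_j^\perp\|>\gamma/(1+\gamma)>\gamma/2$, which proves the claim.

Adding this $h$ to $V$ decreases $\|y_j^\perp\|^2$ by
$$\langle h,y_j^\perp\rangle^2/\|h\|^2>\gamma^4/32,$$
and it increases no $\|y_i^\perp\|^2$. The sum $\sum_i\|y_i^\perp\|^2$ is initially at most $2k$, so there can be fewer than $64k/\gamma^4$ such steps. The search therefore reaches a subspace and a correct guess for which all fans are full.

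By Lemma 6, the algorithm then records a solution of scaled cost at most $\rho$. In the original scale its cost is at most
$$(1+\gamma)\sqrt{3/2+15\gamma}\;\lambda^*\le(\sqrt{3/2}+8\gamma)\lambda^*\le(\sqrt{3/2}+\epsilon)\lambda^*.\qquad∎$$

### 4.2 A Matching Lower Bound

We use the orthonormal vectors of Section 3.1. A point $f_i+e_t$ has *anchor* $i$ and *direction* $t$. The following two lemmas are proved in Appendix C.

**Lemma 7.** Let $r\ge1$ be an integer. Suppose that a set of points of the form $f_i+e_t$ lies in a ball of squared radius less than $3/2-1/r$. Then there is a direction $t$ such that the points of the set with other directions occupy fewer than $3r$ anchors.

**Lemma 8.** Given a graph with at least four vertices and at least one edge, and an integer $q\ge2$, one can construct vectors $a_1,\dots,a_n,z\in\mathbb Z_{\ge0}^D$ and an integer $K$, with $D,K=O(q^2)$, such that:

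1. If the graph has a $q$-clique, then $K$ of the vectors $a_t$, with distinct indices, sum to $z$.
2. If at most $K$ of them, with repetition allowed, sum to at least $z$ in every coordinate, then the graph has a $q$-clique.
3. The sum $\sigma=\sum_ta_t$ exceeds $z$ in every coordinate.

The construction time and all entries are polynomial in $q$ and the size of the graph.

**Theorem 2.** Fix $\epsilon>0$. Unless $\mathrm{FPT}=\mathrm{W}[1]$, neither equal-size nor $1:1$ fair Euclidean $k$-center has a $(\sqrt{3/2}-\epsilon)$-approximation running in time $g(k)\,\mathrm{poly}(N,d)$, for any computable $g$.

*Proof.* We reduce from $q$-Clique, which is W[1]-hard [14]. Choose $r$ with $(\sqrt{3/2}-\epsilon)^2<3/2-1/r$, and apply Lemma 8.

Create $4rK$ *blocks*, each with one anchor for each of the $D$ coordinates. There are $p=4rKD$ anchors, and we set $k=p+K$. For an anchor $i$, write $a_t(i)$, $z(i)$ and $\sigma(i)$ for the entries in its coordinate. Place $a_t(i)$ *ordinary* points at $f_i+e_t$. We also place *pins* at $2f_i$, which we count as points of anchor $i$. The rest of the construction depends on the problem.

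- **Equal sizes.** Let $U$ be one more than the total number of ordinary points. Give anchor $i$ exactly $U+z(i)-\sigma(i)$ pins, and place $KU-\sum_iz(i)$ further points at the origin. Anchor $i$ then has $U+z(i)$ points, and $N=kU$.
- **Fairness.** Give anchor $i$ exactly $\sigma(i)-z(i)$ pins. In half of the blocks, ordinary points are red and pins are blue. In the other half, the colors are reversed.

In both cases every anchor has at least one pin.

*A clique gives cost at most $1$.* Open a center at $e_t$ for each of the $K$ indices from Lemma 8(1), and give it all ordinary points of direction $t$. This removes exactly $z(i)$ points from anchor $i$. Open a center at $f_i$ for the remaining points of that anchor.

For equal sizes, the cluster at $f_i$ has $U$ points, and the points at the origin fill the other $K$ clusters to size $U$. For fairness, the cluster at $f_i$ has as many pins as ordinary points, and the cluster at $e_t$ takes equally many points from the two halves. In both cases the solution is valid and has cost at most $1$.

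*Squared cost below $3/2-1/r$ gives a clique.* A pin is at distance at least $\sqrt6$ from every point of another anchor. Hence a cluster containing a pin contains no point of another anchor.

We first find at most $K$ *free* clusters that together contain at least $z(i)$ points of each anchor $i$.

- For equal sizes, set aside, for each anchor, one cluster containing one of its pins. These $p$ clusters are distinct, and together they hold at most $U$ of the $U+z(i)$ points of anchor $i$. The other $K$ clusters are free.
- For fairness, set aside every cluster containing a pin. There are at least $p$ of them. Those with pins of anchor $i$ are balanced, so together they hold exactly $\sigma(i)-z(i)$ ordinary points of that anchor. The other clusters are free.

Each free cluster has a direction $t$ and fewer than $3r$ exceptional anchors, such that at every other anchor it contains only ordinary points of direction $t$. This follows from Lemma 7 if the cluster has no pin. If it has a pin, it meets only one anchor, which we declare exceptional.

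Fewer than $3rK$ anchors are exceptional in total, so some block contains none. In that block, a free cluster with direction $t$ takes at most $a_t(i)$ points from anchor $i$. The vectors of the free clusters therefore sum to at least $z$, and Lemma 8(2) gives a clique.

The assumed approximation would thus decide $q$-Clique, and $k$ depends only on $q$ and $\epsilon$. ∎

### 4.3 Many Signatures

Consider Problem 2 with *capacities per signature*, that is, with constraints $n_{c,j}\le u_{c,j}$. We now let $\Gamma$ be arbitrary.

**Theorem 3.** With capacities per signature, there is a $(\sqrt2+\epsilon)$-approximation running in time $2^{\mathrm{poly}(k/\epsilon)}$ times a polynomial. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no constant ratio below $\sqrt2$ is achievable in time FPT in $k$ alone.

*Proof.* For each radius guess, try all $k$-tuples from $\mathcal N(V_0)$, and compute the best assignment for each by maximum flow. Some $v_j\in\mathcal N(V_0)$ is within $\gamma$ of the projection of $o_j$ onto $V_0$. For $x\in P_j$, the components of $x-v_j$ in $V_0$ and orthogonal to $V_0$ both have length at most $1+\gamma$. The cost is therefore at most $\sqrt2(1+\gamma)^2\lambda^*\le(\sqrt2+\epsilon)\lambda^*$.

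For the lower bound we use the theorem of Chen and Lin [10]: unless $\mathrm{FPT}=\mathrm{W}[1]$, no algorithm finds a dominating set within a constant factor of the minimum size $K$ in time $g(K)$ times a polynomial. We may try the values $K=1,2,\dots$ in turn.

Fix an integer $r$, and let $p=rK$ and $k=p+K$. For each $i\in[p]$, each vertex $u$, and each vertex $t$ equal or adjacent to $u$, place a point of signature $(i,u)$ at $f_i+e_t$. Cluster $i\le p$ may take at most $\deg(u)$ of the $\deg(u)+1$ points of signature $(i,u)$, and no points of other anchors. The last $K$ clusters are unrestricted. A dominating set of size $K$ gives cost at most $1$, using centers at all $f_i$ and at the corresponding $e_t$.

Now take any solution of squared cost below $2-2/r$. No cluster contains $r$ points with distinct anchors and distinct directions, because such points have average squared distance $2-2/r$ from their mean. In each unrestricted cluster, choose a maximal set of points with distinct anchors and distinct directions, and mark those anchors and directions. Every point of these clusters has a marked anchor or a marked direction.

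Fewer than $rK$ anchors are marked, so some anchor $i$ is unmarked. For every $u$, some point of signature $(i,u)$ lies in an unrestricted cluster, and its direction must be marked. The marked directions thus form a dominating set of size less than $rK$. Taking $r$ large proves the claim. ∎

## 5 Conclusion

The FPT approximation threshold of capacitated, equal-size and fair Euclidean $k$-center is $\sqrt{3/2}$, where for fairness the number of groups is also a parameter. The approximation scheme of [4] therefore does not extend to these constraints unless $\mathrm{FPT}=\mathrm{W}[1]$, although the schemes for $k$-median and $k$-means do.

Our running time is doubly exponential in $k$, and its polynomial factor has large degree. We leave open whether a single exponential suffices. Our model also excludes outliers, since we use the fact that every input point is close to $V_0$.

## 6 Broader Impact

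This work is theoretical. We ran no experiments, and Algorithm 1 is not practical as stated. Its constraints hold in every output, which matters when capacities or quotas cannot be exceeded. Whether a particular set of quotas is fair to the people being clustered remains a modeling decision.

## Appendix A

**Proof of Lemma 2.** Each optimal cluster contains at most one point of $G$, so $|G|\le k$. Every input point is within $2$ of $G$, so every $o_j$ is within $3$ of $G$. Hence the sum of the squared distances from $o_1,\dots,o_k$ to the current subspace starts at no more than $9k$.

Suppose $x\in P_j$ is added, and let $e$ be the unit vector along its component orthogonal to the current subspace. Then $\langle o_j,e\rangle\ge\langle x,e\rangle-1>\gamma$, so the sum drops by more than $\gamma^2$. At most $9k/\gamma^2$ points are added. ∎

**Proof of Lemma 3.** Fix $j$. Let $\Pi$ be the orthogonal projection onto $V_0$, and write $\bar x=x-\Pi x$. We first find $y\in Y$ with
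$$b\|\bar x-\bar y\|^2\le\|\bar x-\bar o_j\|^2\qquad\text{for all }x\in P_j.\tag{4}$$

If $P_j$ is empty, any $y$ works. Otherwise start with a point $y\in P_j$ minimizing $\|\bar y-\bar o_j\|$, and call this minimum $\delta$. If $\delta=0$, then (4) holds. If $\delta>0$, then while some $x\in P_j$ violates (4), replace $y$ by $y'=(31y+x)/32$. In such a step,
$$
\begin{aligned}
\|\bar y'-\bar o_j\|^2&=\tfrac{31}{32}\|\bar y-\bar o_j\|^2+\tfrac1{32}\|\bar x-\bar o_j\|^2-\tfrac{31}{1024}\|\bar x-\bar y\|^2\\
&<\tfrac{31}{32}\|\bar y-\bar o_j\|^2-\tfrac1{960}\|\bar x-\bar o_j\|^2\\
&\le\tfrac{31}{32}\|\bar y-\bar o_j\|^2-\tfrac{\delta^2}{960}.
\end{aligned}
$$
So each step multiplies $\|\bar y-\bar o_j\|^2+\delta^2/30$ by at most $31/32$. This quantity starts at $31\delta^2/30$ and never falls below $\delta^2/30$. Since $(32/31)^{109}>31$, there are at most $108$ steps. The final $y$ is a candidate satisfying (4), and we set $y_j=y$.

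Let $o'=\Pi o_j+b\bar y$. We have the identity
$$\|\bar x-b\bar y\|^2+b(1-b)\|\bar y\|^2=b\|\bar x-\bar y\|^2+(1-b)\|\bar x\|^2.$$
Add $\|\Pi x-\Pi o_j\|^2$ to both sides, and apply (4) and (1). For $x\in P_j$ this gives
$$\|x-o'\|^2+b(1-b)\|\bar y\|^2\le1+(1-b)(1+\gamma)^2\le2-b+\gamma.\tag{5}$$

Now let $V\supseteq V_0$, and let $v_j^*$ be the projection of $o'$ onto $V$. Then $o'=v_j^*+by^\perp$, so
$$\|x-o'\|^2=\|x-v_j^*\|^2-2b\langle x,y^\perp\rangle+b^2\|y^\perp\|^2.$$
Substituting into (5) and using $\|y^\perp\|\le\|\bar y\|$ proves (2). Also,
$$\|x-v_j^*\|\le\sqrt{2-b+\gamma}+b(1+\gamma)<2.$$
Finally, take $g\in G$ within $3$ of $o_j$. Both projections fix $g$, so $\|v_j^*-g\|\le\|o'-g\|\le3+b(1+\gamma)<4$. ∎

## Appendix B

**Proof of Lemma 4.** Suppose that $h_1,\dots,h_m$, with $m\ge1$, satisfy the inequality. Choose signs so that $w=\sum_i\pm h_i$ has $\langle x,w\rangle>m\gamma$. Since $w\perp V$, (1) and the definition of a fan give
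$$m^2\gamma^2<\|x^\perp\|^2\|w\|^2\le(1+\gamma)^2\Big(m(1+\gamma)^2+\frac{m^2\gamma^2}4\Big)\le2m+\frac{m^2\gamma^2}2.$$
Hence $m<4/\gamma^2$. ∎

**Proof of Lemma 5.** Drop the index $j$, and put $\mu=\theta\omega=\max\{0,(4\omega-1)/6\}$. Then $0\le\theta\le\frac12$ and
$$0\le\tfrac12-\mu\le\tfrac23(1-\omega).\tag{6}$$
We have $\|h+h'\|^2\le2(\omega+\gamma)^2+\gamma^2/2\le2(\omega+\frac32\gamma)^2$. Therefore $\|s-v\|\le\sqrt2(\mu+\frac34\gamma)$, which implies
$$\|s-v\|\le\sqrt2\mu+2\gamma,\qquad\|s-v\|^2\le2\mu^2+2\gamma.\tag{7}$$

*Part 1.* Let $Q=2-b+8\gamma\le1.0705$. The ball $B_j$ has radius $\sqrt{Q-b\omega^2}$. If $\omega\le1/4$, then $s=v$ and the claim is clear. Otherwise, (7) and the Cauchy–Schwarz inequality bound the distance from $s$ to any point of $B_j$ by
$$\sqrt{Q-b\omega^2}+\frac{2\sqrt2}3\omega-\frac{\sqrt2}6+2\gamma\le\sqrt{Q\Big(1+\frac8{9b}\Big)}-\frac{\sqrt2}6+2\gamma.$$
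The right side is less than $1.445-0.235+0.002=1.212<\sqrt{3/2}$.

*Part 2.* By (1), $\langle x,h\rangle\le(1+\gamma)(\omega+\gamma)\le\omega+3\gamma$. Since $v$ is orthogonal to $h$ and $h'$, and $0\le b-\theta\le1$,
$$
\begin{aligned}
\|x-s\|^2&=\|x-v\|^2-2\theta\langle x,h\rangle-2\theta\langle x,h'\rangle+\|s-v\|^2\\
&\le\tau+2(b-\theta)\langle x,h\rangle+2\mu^2+3\gamma\\
&\le2-b-b\omega^2+2b\omega-2\mu+2\mu^2+15\gamma\\
&=\tfrac32+2\big(\tfrac12-\mu\big)^2-b(1-\omega)^2+15\gamma.
\end{aligned}
$$
By (6) and $8/9<b$, this is at most $\rho^2$. ∎

## Appendix C

**Proof of Lemma 7.** Let $t$ be a direction that occurs at the largest number of anchors. Suppose that other directions occur at $3r$ or more anchors. We construct two sets of $r$ points such that the anchors within each set are distinct and no direction occurs in both sets.

If $t$ occurs at $r$ or more anchors, take $r$ points of direction $t$ and $r$ points of other directions. Otherwise every direction occurs at fewer than $r$ anchors. Choose one point at each of $3r$ anchors, and group these points by direction. Collect whole groups until at least $r$ points have been collected. Fewer than $2r$ have then been collected, so more than $r$ remain. Take $r$ points from each part.

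Let $w$ be the mean of the $2r$ points. Its $f$-coordinates are nonnegative, sum to $1$, and are each at most $1/r$. Its $e$-coordinates are nonnegative and split into two groups, each with sum $1/2$. Hence $\|w\|^2\le1/r+1/2$.

Every point has squared norm $2$. The average squared distance from the $2r$ points to any center is therefore at least $2-\|w\|^2\ge3/2-1/r$, a contradiction. ∎

**Proof of Lemma 8.** Let the vertex set be $[M]$. Use $K=q+\binom q2$ *selection* coordinates, one for each $i\in[q]$ and one for each pair $i<j$. Add two *check* coordinates for each ordered pair $(i,j)$ with $i\ne j$. The target $z$ is $1$ in the selection coordinates and $M$ in the check coordinates. There are two kinds of vectors, with all unspecified entries zero.

- For each $i\in[q]$ and each vertex $u$, there is a vector with $1$ in selection coordinate $i$. It has $(u,M-u)$ in the checks of $(i,j)$ for every $j\ne i$.
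- For each $i<j$ and each ordered pair $(u,u')$ of adjacent vertices, there is a vector with $1$ in the selection coordinate of that pair. It has $(M-u,u)$ in the checks of $(i,j)$, and $(M-u',u')$ in the checks of $(j,i)$.

The vertices and edges of a $q$-clique give $K$ vectors with sum $z$, proving (1).

For (2), the selection coordinates force exactly one vector for each $i$, say with vertex $u_i$, and exactly one for each pair. If the pair $i<j$ uses $(u,u')$, the checks of $(i,j)$ give $u_i\ge u$ and $u_i\le u$. Similarly $u_j=u'$. Thus $u_1,\dots,u_q$ are pairwise adjacent.

For (3), every selection coordinate of $\sigma$ is at least $2$, and every check coordinate is at least $M(M-1)/2>M$. ∎

## Appendix D: Runtime Analysis

**Radius guesses.** If $\lambda^*=0$, the input has at most $k$ distinct locations. Whenever the input has this form, we also apply Lemma 1 to all $k$-tuples of these locations. If $\lambda^*>0$, then $\lambda^*\in[\Delta/2,\Delta]$, where $\Delta$ is the diameter of an optimal cluster whose smallest enclosing ball is largest. Since $\Delta$ is a distance between input points, $O(N^2/\gamma)$ powers of $1+\gamma$ suffice as guesses.

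**Nets.** Every subspace in the search has dimension $m=O(k/\gamma^4)$. If $m=0$, the net is $\{0\}$. Otherwise take an orthogonal rational basis $u_1,\dots,u_m$ with lengths in $[1/2,1]$. Let $\mathcal N(V)$ consist of the points $g+(\gamma/m)\sum_iz_iu_i$, where $g\in G$ and the $z_i$ are integers with $|z_i|\le8m/\gamma$. This set has the required covering property and has size $2^{\mathrm{poly}(k/\gamma)}$.

**The search.** Each call tries at most
$$2^{\mathrm{poly}(k/\gamma)}\,(2+\log_{3/2}N)^{k2^k\Gamma}$$
guesses. Each guess scans $Y$ at most $k$ times. It then makes at most $kT$ recursive calls or at most $T^{2k}$ calls to Lemma 1.

The depth is at most $64k/\gamma^4$, so the total exponent of the logarithm is $E=O(k^22^k\Gamma/\gamma^4)$. Since $(\ln N)^E\le E!\,N$, the total work is $2^{2^k\mathrm{poly}(k,\Gamma,1/\epsilon)}$ times a polynomial of absolute degree.

**Arithmetic.** Every subspace is spanned by input points and candidates. All projections and proposed centers are therefore rational, with bit length polynomial in the input size, $k$ and $1/\gamma$. All distance tests compare squared distances, so the bound holds on a Turing machine.
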